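# The Price of Costly Surveillance in Security Games: Sharp Exponents and the Role of Correlated Coverage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stackelberg security games assume that the attacker learns the defender's randomized strategy by watching it. An, Brown, Vorobeychik and Tambe modeled this step explicitly: a Bayesian attacker pays $\lambda$ per observation and chooses optimally when to attack. We determine, up to logarithmic factors, what this costs the defender in a fixed game as $\lambda\to0$. We assume generic payoffs, a prior within constant factors of a Dirichlet density, and that the target attacked in the strong Stackelberg equilibrium is not always covered. The best defender strategy then falls short of the Stackelberg value by $\tilde\Theta(\lambda^{\gamma})$. The exponent is not universal. It equals $\rho/(1+3\rho)$, where $\rho\ge1$ is given by the correlations among the targets between which the attacker is indifferent. It lies in $[1/4,1/3)$, and both ends are sharp. An explicit perturbation of a suitable Stackelberg strategy attains the rate. Marginal coverage does not determine what such perturbations can achieve: we exhibit games in which a correlated schedule beats every strategy near the maximum entropy schedule by a power of $\lambda$, although the two schedules have identical marginals.

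**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Security

**Keywords:** Game Theory, Stackelberg Games, Optimal Stopping, Sequential Analysis

## 1. INTRODUCTION

Security agencies use Stackelberg games to randomize checkpoints and patrols [11]. The usual solution is the strong Stackelberg equilibrium (SSE), in which the attacker knows the defender's mixed strategy and breaks ties in her favor. The justification is surveillance: the attacker can watch before he acts. However, an SSE typically leaves him indifferent among several targets. The defender can break the tie by a small margin, but an attacker who pays for observations has little reason to discover a small margin.

An et al. [1] introduced optimal stopping security games (OPTS) to model such an attacker. They proved that he makes $O(1/\lambda)$ observations when each costs $\lambda$. They computed his policy by backward induction and the defender's strategy by a nonconvex program, and they observed experimentally that this strategy approaches the SSE as $\lambda$ decreases. Their work leaves open how much of the Stackelberg value survives costly surveillance, and what a good defender strategy looks like.

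The closest guarantees concern an attacker with a fixed number $t$ of observations, a model studied in [2]. Blum et al. [5] show that the SSE strategy is then nearly optimal in zero-sum security games. Muthukumar and Sahai [17] treat general-sum games. They move the commitment into the interior of a best-response region and obtain an $\tilde O(t^{-1/2})$ approximation. Margins also appear in robust solution concepts [9, 18], and the fragility of the SSE in generic games is studied in [6]. Morgan and Várdy [15] consider a follower who can pay once to observe the leader. In none of these works does the amount of surveillance depend on what the attacker sees.

The attacker's problem belongs to sequential analysis. With two alternatives it is essentially the problem of Chernoff [7] and of Moriguti and Robbins [16], and its natural scales, $\lambda^{1/3}$ for payoff gaps and $\lambda^{-2/3}$ for time, are classical; see also [4, 13]. We borrow the idea of enclosing a Bayes stopping region between two thresholds on posterior risk [19, 12, 14]. The defender, however, needs more than the attacker's risk averaged over his prior. She needs his probability of error at the strategy she actually uses, where many targets are almost tied.

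In this paper we estimate that probability for the exactly optimal attacker and use it to solve the defender's problem. Substituting $t=\lambda^{-2/3}$ in the fixed-sample bound would suggest a loss of $\lambda^{1/3}$. The true loss is polynomially larger, because an early run of misleading observations can make the attacker confident enough to stop. Such a run must favor a wrong target over *all* its rivals, so its probability depends on how the targets are correlated.

Our results hold for a fixed game and a prior comparable to a Dirichlet density, as $\lambda\to0$. Items (2)–(4) concern *regular* games, which include almost all games, in which every SSE strategy leaves the attacker indifferent between at least two targets. Items (1) and (5) need only that no pure defender strategy makes two targets equally attractive.

1. Against every defender strategy, the attacker's expected number of observations is $\tilde O(\lambda^{-2/3})$, and his expected regret is $\tilde O(\lambda^{1/3})$ (Theorem 10).
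2. The defender's smallest possible loss relative to the SSE value is $\tilde\Theta(\lambda^{\gamma^*})$, with an explicit game-dependent exponent $\gamma^*\in[1/4,1/3)$ (Theorem 15). This is our main result.
3. A closed-form strategy attains this rate. If the SSE strategy is unique, it can be computed by linear and convex quadratic programming, without knowing the prior or solving the attacker's MDP.
4. There are open sets of games in which correlated coverage brings the exponent arbitrarily close to $1/3$, while strategies near the maximum entropy SSE have exponent below $2/7$ (Theorem 16).
5. In zero-sum games the defender gains at most $\tilde O(\lambda^{1/3})$, and this is attained in an example (Proposition 17).

## 2. STACKELBERG SECURITY GAMES

There are targets $T=\{1,\dots,n\}$ and a set $\mathcal A$ of $N\ge 2$ pure defender strategies, which may reflect arbitrary scheduling constraints. We write $A_j=1$ if $A$ covers target $j$ and $A_j=0$ otherwise. Every target is covered by some $A$. When $j$ is attacked, the attacker and the defender receive

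$$u_j(A)=A_jP_j^a+(1-A_j)R_j^a,\qquad v_j(A)=A_jR_j^d+(1-A_j)P_j^d,$$

where $R_j^a\ge P_j^a$ and $R_j^d\ge P_j^d$. We extend these functions linearly to the simplex $\mathcal S$ of mixed strategies. The numbered results of Sections 2–6 use only this linearity, so they hold for all bimatrix games.

Let $D_{jk}=u_j-u_k$. The *gap* of target $j$ is $g_j(x)=\max_kD_{kj}(x)$, and the *attack set* is $B(x)=\{j:g_j(x)=0\}$. Put

$$V_j=\max\{v_j(x):g_j(x)=0\},$$

with $\max\emptyset=-\infty$. The SSE value is $V^*=\max_jV_j$.

**DEFINITION 1.** *A game is* regular *if the following hold.*

- *(R1) $D_{jk}(A)\ne0$ for all $j\ne k$ and $A\in\mathcal A$.*
- *(R2) For every $x\in\mathcal S$ and $j\in B(x)$, the vector $(D_{jk}(A))_{k\in B(x)\setminus j}$ has a nonsingular covariance matrix when $A\sim x$.*
- *(R3) Exactly one target, denoted $i$, has $V_i=V^*$.*

*The set of SSE strategies is then the polytope $X^*=\{x\in\mathcal S:g_i(x)=0,\ v_i(x)\ge V^*\}$. A regular game is* tied *if $|B(x)|\ge2$ for every $x\in X^*$.*

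**PROPOSITION 2.** *For any $\mathcal A$, the game is regular for Lebesgue-almost all payoffs. A regular game with $V^*<\max_Av_i(A)$ is tied.*

PROOF. Start from any game, and add a constant $a_j$ to $u_j$ and a constant $b_j$ to $v_j$. By Fubini's theorem it suffices to prove regularity for almost all $(a,b)$. Condition (R1) fails only on finitely many hyperplanes.

For (R2), fix a support $F\subseteq\mathcal A$, a set $B\subseteq T$ and $j\in B$. Let $H$ be the affine hull of the unshifted vectors $(D_{jk}(A))_{k\in B\setminus j}$, $A\in F$. If some $x$ with support $F$ and attack set $B$ violates (R2), then $H$ is a proper affine subspace containing $(a_k-a_j)_{k\in B\setminus j}$. This confines $a$ to a null set. Given $a$, each finite $V_j$ is shifted by $b_j$, so (R3) holds for almost all $b$.

Finally, if $x\in X^*$ has $B(x)=\{i\}$, then $x$ is a local maximum of the linear function $v_i$ on $\mathcal S$, hence a global one. ∎

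Thus a regular security game is tied whenever the SSE covers the attacked target with probability below one (and $R_i^d>P_i^d$).

We will use Hoffman's bound [10]: for a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times the point's largest constraint violation.

## 3. OPTIMAL STOPPING SECURITY GAMES

In the model of [1], the defender commits to $x\in\mathcal S$, and deployments $A^1,A^2,\dots$ are drawn independently from $x$. The attacker regards her strategy as a random vector $y$ with prior density $f$. He chooses a stopping time $\tau\ge0$ and a target $J$ to maximize the expectation of $u_J(y)-\lambda\tau$.

An et al. take $f$ to be a Dirichlet density $f_\alpha(y)\propto\prod_Ay_A^{\alpha_A}$ with all $\alpha_A>-1$. We assume only that $K^{-1}f_\alpha\le f\le Kf_\alpha$ for some $\alpha$ and $K$. For each $\lambda$, fix any deterministic optimal policy.

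We write $\mathbb P_x,\mathbb E_x$ for the true law of the deployments, which we regard as continuing after time $\tau$. We write $\Pr$ for the attacker's subjective law. His conditional probability and expectation after $t$ observations are $\Pr_t$ and $\langle\cdot\rangle_t$, and $p_t$ is the empirical distribution of those observations. The defender's *loss* is

$$\ell(x)=V^*-\sum_j\mathbb P_x(J=j)\,v_j(x),\qquad \ell^*=\min_{x\in\mathcal S}\ell(x).$$

**Conventions.** Let $L=\ln(1/\lambda)$. All statements are for sufficiently small $\lambda$. The positive constants $c,C$ may change from line to line. They, and all asymptotic notation, depend only on the game, the prior, and parameters declared fixed. In particular, they are uniform in $x$, the history and the optimal policy. We write $a\lesssim b$ or $a=\tilde O(b)$ for $a\le L^Cb$, and $a=\tilde\Theta(b)$ for $b\lesssim a\lesssim b$.

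Let $h(x,y)^2=\sum_A(\sqrt{x_A}-\sqrt{y_A})^2$. The total variation distance between $s$ independent draws from $x$ and from $y$ is at most $\sqrt s\,h(x,y)$. A history of length $t\ge1$ is *$x$-typical* if $h(p_t,x)\le L/\sqrt t$, which implies $\|p_t-x\|_1\le2L/\sqrt t$. Relative entropy dominates $h^2$, so the Chernoff bound applied to each coordinate gives

$$\mathbb P_x(\text{the history of length }t\text{ is not }x\text{-typical})\le2Ne^{-L^2/N}.\tag{1}$$

This is smaller than every power of $\lambda$.

## 4. ATTACKER'S DECISION PROBLEM

We do not compute the optimal policy. Instead we derive one condition that holds whenever the attacker stops, and another that makes him stop soon. First we record that his belief concentrates. The horizon bound below is that of [1], extended to our priors.

**LEMMA 3.** *After any history of length $t\ge1$, we have $\langle h(y,p_t)^2\rangle_t\le C/t$, and hence $\langle\|y-p_t\|_1^2\rangle_t\le C/t$. Moreover, $\tau\le C/\lambda$.*

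PROOF. The posterior density is within a factor $K^2$ of the Dirichlet posterior, so for the first claim we may take $f=f_\alpha$. Write $p=p_t$. The posterior mean of $y_A$ is $p_A+O(1/t)$, and its variance is at most its mean divided by $t$. If $p_A=0$, the contribution of $A$ is $\langle y_A\rangle_t\le C/t$. Otherwise $p_A\ge1/t$, and the contribution is at most $\langle(y_A-p_A)^2\rangle_t/p_A\le C/t$.

For a general $f$, the next observation changes $\langle u_j(y)\rangle_t$ by an amount whose expected absolute value is $\sum_A|\mathrm{Cov}_t(y_A,u_j(y))|\le C/t$. Thus $\max_j\langle u_j(y)\rangle_t-\lambda t$ is a strict supermartingale once $t>C/\lambda$, and an optimal policy has stopped by then. ∎

An attacker who stops has little doubt left, since otherwise a direct comparison of two targets would pay for itself.

**LEMMA 4.** *If the attacker attacks $j$ at time $t$, then for every $k$ and every $\epsilon\in(0,1]$,*

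$$\Pr\nolimits_t\big(D_{kj}(y)\ge\epsilon\big)\le C\lambda L/\epsilon^3.$$

PROOF. He could take $s=\lceil CL/\epsilon^2\rceil$ more observations, attack $k$ if the average of $D_{kj}$ over them is at least $\epsilon/2$, and attack $j$ otherwise. By Hoeffding's inequality, he would switch to $k$ with probability at least $1/2$ when $D_{kj}(y)\ge\epsilon$, and at most $\lambda$ when $D_{kj}(y)\le0$. In the remaining cases switching does no harm. His gain would be at least $\frac\epsilon2\Pr_t(D_{kj}(y)\ge\epsilon)-C\lambda-\lambda s$, which cannot be positive. ∎

Conversely, an attacker with little doubt stops before he has time to change his mind.

**LEMMA 5.** *Consider an $x$-typical history of length $t$ on which $\tau\ge t$, and suppose that $\langle g_j(y)\rangle_t\le\lambda t/L^4$. Conditionally on this history:*

*(a) $\mathbb P_x(\tau\ge2t)=o(1)$.*

*(b) If $t\le\lambda^{-2/3}$ and $\sqrt t\,D_{jk}(p_t)\ge L^{1/4}$, then $\mathbb P_x(J=k)=o(1)$.*

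PROOF. The optimal continuation is at least as good as attacking $j$ at once, so

$$\langle g_J(y)+\lambda(\tau-t)\rangle_t\le\lambda t/L^4.$$

Let $s=\lfloor t/L^3\rfloor$. Markov's inequality gives $\Pr_t(\tau>t+s)\le1/L$. Under the hypotheses of (b), since $g_k\ge D_{jk}$,

$$\Pr\nolimits_t(J=k)\le\Pr\nolimits_t\big(D_{jk}(y)<t^{-1/2}\big)+\lambda t^{3/2}/L^4=o(1),$$

where the first term is bounded by Lemma 3 and Chebyshev's inequality.

The events $\{\tau>t+s\}$ and $\{\tau\le t+s,\ J=k\}$ depend only on the next $s$ draws. The laws of those draws under $\mathbb P_x$ and $\Pr_t$ differ in total variation by at most

$$\sqrt s\,\langle h(x,y)\rangle_t\le(L+C)\sqrt{s/t}=o(1).$$

Both claims follow. ∎

## 5. ERRORS OF AN OPTIMAL ATTACKER POLICY

Throughout this section we assume (R1). For $j\ne k$, define

$$\sigma_{jk}(x)=\Big(\sum_Ax_AD_{jk}(A)^2\Big)^{1/2},\qquad z_{jk}=\frac{\sqrt t\,D_{jk}(p_t)}{\sigma_{jk}(x)}.$$

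By (R1), $c\le\sigma_{jk}\le C$. The score $z_{jk}$ measures the evidence at time $t$ that $j$ is a better target than $k$.

### 5.1 From Beliefs to Scores

To apply Lemmas 4 and 5, we must express the attacker's doubt in terms of scores. We use a form of Cramér's change of measure.

**LEMMA 6.** *Fix $d,b,\kappa>0$. Let $X_1,\dots,X_s$ be independent centered vectors in $\mathbb R^d$ under a law $P$, with $s\ge\lambda^{-\kappa}$ and $\mathbb Ee^{|X_l|/b}\le b$. Suppose their sum has covariance $\Sigma\succeq(s/b)I$, and let $\xi=\Sigma^{-1/2}\sum_lX_l$. For $|a|\le L^2$, let $P^a$ have density proportional to $e^{a^\top\xi}$ with respect to $P$, and let $E_a=\{|\xi-a|\le L^{-2}\}$. Then $P^a(E_a)\gtrsim1$, and every event $F\subseteq E_a$ satisfies*

$$P(F)\ge c\,e^{-|a|^2/2}P^a(F).$$

PROOF. The logarithmic moment generating functions of the $X_l$ have uniformly bounded third derivatives near the origin. Taylor expansion gives $\ln\mathbb Ee^{a^\top\xi}=|a|^2/2+o(1)$. It also shows that under $P^a$, the vector $\xi$ has mean $a+O(L^4/\sqrt s)$ and covariance $I+O(L^2/\sqrt s)$.

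Under $P^a$ the summands remain independent, with bounded third moments. By the multivariate Berry–Esseen theorem [3], replacing $\xi$ by a Gaussian with the same mean and covariance changes the probability of any convex set by $O(s^{-1/2})$. Hence $P^a(E_a)\ge cL^{-2d}$. On $E_a$ we have $a^\top\xi\le|a|^2+1$, so $dP/dP^a\ge ce^{-|a|^2/2}$ there. ∎

**LEMMA 7.** *Fix $\kappa>0$, and consider an $x$-typical history of length $t\ge\lambda^{-\kappa}$.*

*(a) If $|z_{jk}|\le L^{3/2}$, then $\Pr_t\big(D_{kj}(y)\ge L^{-2}t^{-1/2}\big)\gtrsim e^{-z_{jk}^2/2}$.*

*(b) If $1\le z\le L$ and $z_{jk}\ge z$, then $\langle D_{kj}(y)^+\rangle_t\le Ct^{-1/2}e^{-z^2/2}$.*

PROOF. Again we may take $f=f_\alpha$. Under the posterior, $y_A=G_A/G$, where the $G_A$ are independent Gamma variables with shapes $b_A=\alpha_A+1+tp_{t,A}$. Their sum $G$ is independent of $y$. Typicality gives $\sigma_{jk}(p_t)=\sigma_{jk}(x)+O(L/\sqrt t)$.

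(a) Let $\epsilon=L^{-2}t^{-1/2}$. The event in question is $\{W\ge0\}$, where $W=\sum_AG_A(D_{kj}(A)-\epsilon)$. Split each $G_A$ into $tp_{t,A}$ exponential variables and one Gamma variable of shape $\alpha_A+1$. Then $W$ is a sum of $t+N$ independent terms with uniformly bounded exponential moments, and

$$\mathbb EW=-tD_{jk}(p_t)-t\epsilon+O(1),\qquad \mathrm{Var}\,W=t\sigma_{jk}(x)^2\big(1+O(L/\sqrt t)\big).$$

If $\xi$ is the standardization of $W$, the event is $\{\xi\ge z'\}$ with $z'=z_{jk}+O(L^{-2})$. Apply Lemma 6 with $a=z'+L^{-2}$ and $F=E_a$, noting that $a^2=z_{jk}^2+o(1)$.

(b) Let $W=\sum_AG_AD_{kj}(A)$ and $\theta=z/(\sigma_{jk}(x)\sqrt t)$. Then

$$\ln\mathbb Ee^{\theta W}=-\sum_Ab_A\ln\big(1-\theta D_{kj}(A)\big)=-zz_{jk}+z^2/2+o(1)\le-z^2/2+o(1).$$

By independence, $\langle D_{kj}(y)^+\rangle_t=\mathbb EW^+/\mathbb EG\le\mathbb Ee^{\theta W}/(\theta t)$, which gives the claim. ∎

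### 5.2 Probability of a Wrong Attack

Lemma 7 does not cover very short histories. For these a crude argument suffices.

**LEMMA 8.** *There is a constant $\kappa>0$ such that, with $t_0=\lceil\lambda^{-\kappa}\rceil$, we have $\mathbb P_x(J=j,\ \tau\le t_0)\le\lambda^{1/2}$ whenever $g_j(x)>0$.*

PROOF. Choose $k$ with $D_{kj}(x)>0$. There is a closed ball $U$ in the relative interior of $\mathcal S$, depending only on $j$ and $k$, on which $D_{kj}\ge c$. Put $\eta=1/(t_0+1)$ and $U'=(1-\eta)x+\eta U$.

On $U'$ we have $D_{kj}\ge c\eta$, and every coordinate is at least $c\eta$. The volume of $U'$ is $c\eta^{N-1}$, so its prior mass is at least $c\eta^C$. Every $y\in U'$ satisfies $y_A\ge(1-\eta)x_A$. Hence each history of length at most $t_0$ is at least $1/e$ times as likely under $y$ as under $x$. Applying Lemma 4 at the time of the attack,

$$c\eta^C\,\mathbb P_x(J=j,\ \tau\le t_0)\le\Pr(y\in U',\ J=j)\le C\lambda L\eta^{-3}.$$

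The constants do not depend on $\kappa$, so a small enough $\kappa$ proves the claim. ∎

The next proposition is the key upper bound. To attack $j$, the attacker needs a high score against each rival. Averaging these scores reduces their variance, and this raises the power of $\lambda$.

**PROPOSITION 9.** *Fix $\bar r\ge1$ and let $1\le r\le\bar r$. Suppose $\delta=g_j(x)\ge\lambda^{1/3}$. Let $w$ be a probability vector on the targets $k\ne j$ with $u_k(x)\ge u_j(x)$, and put $Y(A)=\sum_kw_kD_{jk}(A)/\sigma_{jk}(x)$. If $\mathbb E_xY^2\le1/r+1/L$, then*

$$\mathbb P_x(J=j)\lesssim(\lambda/\delta^3)^r+\lambda^{1/2}.$$

*In particular, this bound always holds with $r=1$.*

PROOF. By Lemma 8, Lemma 3 and (1), it suffices to consider attacks on $j$ at $x$-typical histories of length $t>t_0$.

At such an attack, $\langle D_{jk}(y)\rangle_t\ge0$ for every $k\ne j$, so $z_{jk}\ge-C$ by Lemma 3. For $k\in B(x)$, typicality gives $D_{jk}(p_t)\le-\delta+CL/\sqrt t$. Therefore

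$$t\le t_1:=CL^2/\delta^2.$$

For $k$ in the support of $w$, typicality also gives $z_{jk}\le CL$. We may thus combine Lemma 7(a) with Lemma 4, taking $\epsilon=L^{-2}t^{-1/2}\ge c\delta/L^3$. For a constant $C_1$, this yields

$$e^{-z_{jk}^2/2}\le L^{C_1}\lambda/\delta^3.$$

If the right side exceeds $1/L$, the proposition is trivial. Otherwise write it as $e^{-z^2/2}$, where $\sqrt{2\ln L}\le z\le C\sqrt L$. Since $z_{jk}\ge-C$, we get $z_{jk}\ge z$ for every $k$ in the support of $w$. As $\mathbb E_xY\le0$, averaging gives

$$S_t:=\sum_{l\le t}\big(Y(A^l)-\mathbb E_xY\big)\ge z\sqrt t.$$

Cover $[t_0,t_1]$ by $O(L^2)$ intervals $[s,(1+1/L)s]$ with $s\ge t_0$. For each, apply Doob's maximal inequality to $e^{\theta S_t}$ with $\theta=rz/\sqrt s$. The probability that $S_t\ge z\sqrt t$ somewhere in the interval is at most

$$\exp\Big(-rz^2+\big(1+\tfrac1L\big)s\Big[\tfrac{\theta^2}2\big(\tfrac1r+\tfrac1L\big)+C\theta^3\Big]\Big)\le Ce^{-rz^2/2}.$$

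Here we used $z^2=O(L)$ and $s\theta^3=o(1)$. Summing over the intervals proves the bound.

For the last statement, concentrate $w$ on one $k\in B(x)$, so that $\mathbb E_xY^2=1$. ∎

**THEOREM 10.** *Assume (R1). Uniformly over $x\in\mathcal S$,*

$$\mathbb E_x\,g_J(x)\lesssim\lambda^{1/3}\qquad\text{and}\qquad\mathbb E_x\tau\lesssim\lambda^{-2/3}.$$

PROOF. Targets with gap below $\lambda^{1/3}$ contribute at most $\lambda^{1/3}$ to the first expectation. By Proposition 9, a target with a larger gap $\delta$ contributes $\tilde O(\lambda/\delta^2+\lambda^{1/2})=\tilde O(\lambda^{1/3})$.

For the second bound, let $t\ge L^3\lambda^{-2/3}$ and $j\in B(p_t)$. Lemma 3 gives $\langle g_j(y)\rangle_t\le C/\sqrt t\le\lambda t/L^4$. By Lemma 5(a) and (1),

$$\mathbb P_x(\tau\ge2t)\le\tfrac14\mathbb P_x(\tau\ge t)+\lambda^2.$$

Summing over doubling values of $t$ up to $C/\lambda$ gives $\mathbb E_x\tau\le CL^3\lambda^{-2/3}$. ∎

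## 6. OPTIMAL DEFENSE STRATEGY

In this section the game is regular and tied. For $B\subseteq T$ with $|B|\ge2$ and $j\in B$, define

$$\Gamma_j(x,B)=\left(\frac{\mathbb E_x[D_{jk}(A)D_{jl}(A)]}{\sigma_{jk}(x)\sigma_{jl}(x)}\right)_{k,l\in B\setminus j},\qquad q_j(x,B)=\min_w\ w^\top\Gamma_j(x,B)\,w,$$

where $w$ ranges over probability vectors on $B\setminus j$. By (R1), both are Lipschitz in $x$. On the compact set $\{x:B\subseteq B(x)\}$, the matrix $\Gamma_j(x,B)$ is a correlation matrix, and by (R2) its eigenvalues are at least $c$. On that set, therefore, $c\le q_j\le1$.

**DEFINITION 11.** *For $x\in X^*$, let*

$$\rho(x)=\min_{j\in B(x)\setminus i}\frac1{q_j(x,B(x))},\qquad\gamma(x)=\frac{\rho(x)}{1+3\rho(x)}.$$

*Let $\rho^*$ and $\gamma^*$ be their suprema over $X^*$.*

Since $1\le\rho(x)\le C$, we have $1/4\le\gamma^*<1/3$.

The exponent comes from balancing two costs. A margin $\delta$ in favor of target $i$ costs the defender order $\delta$, and leaves an error probability of about $(\lambda/\delta^3)^\rho$. These are equal when $\delta=\lambda^\gamma$.

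We first show that the attacker's errors cannot help the defender by much.

**LEMMA 12.** *For every $x\in\mathcal S$,*

$$\ell(x)\ge c\,\mathbb P_x(J\ne i)-L^C\lambda^{1/3},\qquad\mathrm{dist}(x,X^*)\le C\ell(x)^++L^C\lambda^{1/3}.$$

PROOF. If $V_j$ is finite, Hoffman's bound gives $v_j(x)\le V_j+Cg_j(x)$. Otherwise $g_j\ge c$ on $\mathcal S$, so $v_j(x)\le V^*-1+Cg_j(x)$. Average over $J$, and use (R3) and Theorem 10, to obtain the first inequality.

Next, $g_i(x)\le\mathbb E_xg_J(x)+C\,\mathbb P_x(J\ne i)$ and $V^*-v_i(x)\le\ell(x)+C\,\mathbb P_x(J\ne i)$. The second inequality follows from the first, Theorem 10, and Hoffman's bound for $X^*$. ∎

### 6.1 Equal Margins

The defender should make $i$ the best target while keeping its rivals tied with one another. Each rival then makes it harder for the attacker to become confident in any other rival.

Given $x^\circ\in X^*$, let $B=B(x^\circ)$, $\phi(A)=(D_{ik}(A))_{k\in B\setminus i}$ and $M=\mathbb E_{x^\circ}[\phi\phi^\top]$. Define

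$$x^\delta_A=x^\circ_A\big(1+\delta\,\mathbf 1^\top M^{-1}\phi(A)\big).\tag{2}$$

We have $\mathbb E_{x^\circ}\phi=0$ and $\|M^{-1}\|\le C$. So for small $\delta$, the vector $x^\delta$ is a mixed strategy within $C\delta$ of $x^\circ$, and $D_{ik}(x^\delta)=\delta$ for every $k\in B\setminus i$.

**PROPOSITION 13.** *Let $x^\circ\in X^*$ satisfy $g_k(x^\circ)\ge L^{-2}$ for all $k\notin B(x^\circ)$. For $\lambda^{1/3}\le\delta\le\lambda^{1/4}$,*

$$\ell(x^\delta)\lesssim\delta+(\lambda/\delta^3)^{\rho(x^\circ)}.$$

*In particular, $\delta=\lambda^{\gamma(x^\circ)}$ gives $\ell(x^\delta)\lesssim\lambda^{\gamma(x^\circ)}$.*

PROOF. We have $\ell(x^\delta)\le C\delta+C\,\mathbb P_{x^\delta}(J\ne i)$. A target outside $B$ has gap at least $L^{-2}/2$ at $x^\delta$. By Proposition 9, it is attacked with probability $\tilde O(\lambda^{1/2})$.

A target $j\in B\setminus i$ has gap $\delta$, and $u_k(x^\delta)\ge u_j(x^\delta)$ for all $k\in B\setminus j$. Moreover, $q_j(x^\delta,B)\le1/\rho(x^\circ)+C\delta$. Apply Proposition 9 with $r=\rho(x^\circ)$ and with the vector $w$ attaining $q_j(x^\delta,B)$. ∎

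For a fixed $x^\circ$, the hypothesis on the gaps holds once $\lambda$ is small.

### 6.2 A Matching Lower Bound

We now show that no other perturbation does better. The proof finds the most likely way to convince the attacker of a wrong target, at a time when the defender's margins are still invisible to him.

**PROPOSITION 14.** *Fix $\beta\in(0,1/3)$ and $C_0>0$. If $\mathrm{dist}(x,X^*)\le C_0\lambda^\beta$, there is $x^\circ\in X^*$ with $\|x-x^\circ\|\lesssim\lambda^\beta$ and*

$$\mathbb P_x(J\ne i)\gtrsim\lambda^{(1-3\beta)\rho(x^\circ)}.$$

PROOF. Among the numbers $\lambda^\beta L^{6l}$, $0\le l\le n$, choose $\eta$ so that no $|D_{ik}(x)|$ lies in $(\eta,L^6\eta]$. Let $B=\{k:|D_{ik}(x)|\le\eta\}$. Since $x$ is close to $X^*$, every $D_{ik}(x)$ is at least $-C\eta$. Hence $D_{ik}(x)>L^6\eta$ for $k\notin B$.

*Claim 1: There is $x^\circ\in X^*$ with $B(x^\circ)=B$ and $\|x-x^\circ\|\le C\eta$.*

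*Proof of Claim 1.* The point $x$ violates the constraints of

$$\{y\in X^*:D_{ik}(y)=0\text{ for all }k\in B\}$$

by at most $C\eta$. For each of the finitely many $B$ that make this polytope empty, the violation is bounded away from zero on $\mathcal S$. So for small $\lambda$ the polytope is nonempty, and Hoffman's bound gives a point $x^\circ$ in it within $C\eta$ of $x$. For $k\notin B$, we have $D_{ik}(x^\circ)\ge(L^6-C)\eta>0$. ∎

The game is tied, so $|B|\ge2$. Let $\rho=\rho(x^\circ)$, attained by $j\in B\setminus i$. Define $t$ and $z>0$ by

$$t=\lceil(L^3\eta)^{-2}\rceil,\qquad e^{-z^2/2}=\lambda t^{3/2}/L^5.$$

Then $\lambda^{-2\beta}\lesssim t\le\lambda^{-2\beta}$ and $z=\Theta(\sqrt L)$. Also,

$$\sqrt t\,|D_{jk}(x)|\le CL^{-3}\quad(k\in B),\qquad\sqrt t\,D_{jk}(x)\ge L^3/2\quad(k\notin B).\tag{3}$$

*Claim 2: There is a set $F$ of histories of length $t$, with $\mathbb P_x(F)\gtrsim\lambda^{(1-3\beta)\rho}$, on which $z_{jk}\ge z$ for all $k\in B\setminus j$ and the attacker has not attacked $i$ by time $t$.*

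*Proof of Claim 2.* Let $Z(A)=(D_{jk}(A)/\sigma_{jk}(x))_{k\in B\setminus j}$. Its covariance under $x$ is $\Gamma=\Gamma_j(x^\circ,B)+O(\eta)$. Let the probability vector $w$ minimize $w^\top\Gamma w$, with value $q=1/\rho+O(\eta)$. First-order optimality gives $(\Gamma w)_k\ge q$ for all $k$.

Apply Lemma 6 to the vectors $Z(A^l)-\mathbb E_xZ$, $l\le t$, with

$$a=(z+1/L)\,\Gamma^{1/2}w/q,\qquad\text{so that}\qquad|a|^2=\rho z^2+o(1).$$

On $E_a$, by (3), the vector of scores is

$$\sqrt t\,\mathbb E_xZ+\Gamma^{1/2}\xi=(z+1/L)\,\Gamma w/q+O(L^{-2}).$$

All its coordinates are therefore at least $z$.

It remains to exclude an earlier attack on $i$. Under $P^a$, the first $t$ deployments are independent draws from the mixed strategy

$$x'_A\propto x_Ae^{\theta^\top Z(A)},\qquad\theta=\frac{(z+1/L)\,w}{q\sqrt t}.$$

We have $\mathbb E_{x'}Z=\mathbb E_xZ+\Gamma\theta+O(|\theta|^2)$, and the $i$-th coordinate of this vector is at least $(z-o(1))/\sqrt t$. Thus $g_i(x')\ge D_{ji}(x')\ge t^{-1/2}\ge\lambda^\beta$. Against $x'$, attacking $i$ is itself an error, and Proposition 9 gives

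$$\mathbb P_{x'}(J=i)\lesssim\lambda^{1-3\beta}+\lambda^{1/2}.$$

This is negligible compared with $P^a(E_a)\gtrsim1$. Hence $F=E_a\setminus\{\tau\le t,\ J=i\}$ has $P^a(F)\gtrsim1$. By Lemma 6,

$$\mathbb P_x(F)\gtrsim e^{-\rho z^2/2}\gtrsim\lambda^{(1-3\beta)\rho}.\qquad∎$$

By (1), we may discard the histories in $F$ that are not $x$-typical. On each remaining history, either the attacker has already attacked a target other than $i$, or $\tau>t$.

In the second case, (3) and typicality give $z_{jk}\ge z$ for $k\notin B$ as well. By Lemma 7(b),

$$\langle g_j(y)\rangle_t\le\sum_{k\ne j}\langle D_{kj}(y)^+\rangle_t\le Ct^{-1/2}e^{-z^2/2}\le\lambda t/L^4.$$

Also $\sqrt t\,D_{ji}(p_t)\ge cz\ge L^{1/4}$. Lemma 5(b) shows that $J\ne i$ with conditional probability $1-o(1)$, which completes the proof. ∎

### 6.3 The Price of Costly Surveillance

Combining the two propositions gives the main result.

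**THEOREM 15.** *Fix a regular tied game and a prior within constant factors of a Dirichlet density. As $\lambda\to0$, the following hold.*

*(a) The optimal loss is*

$$\ell^*=\tilde\Theta\big(\lambda^{\gamma^*}\big),\qquad\gamma^*=\frac{\rho^*}{1+3\rho^*}\in\Big[\frac14,\frac13\Big).$$

*A strategy of the form (2) attains this rate, and every optimal strategy lies within $\tilde O(\lambda^{\gamma^*})$ of $X^*$.*

*(b) Fix $\beta\in(0,1/3)$. Every $x$ with $\ell(x)\le\lambda^\beta$ lies within $\tilde O(\lambda^\beta)$ of some $x^\circ\in X^*$ with $\gamma(x^\circ)\ge\beta-o(1)$.*

*(c) For every fixed $\epsilon>0$, every unperturbed SSE strategy has loss at least $\lambda^\epsilon$.*

PROOF. Suppose $\ell(x)\le\lambda^\beta$. Lemma 12 gives $\mathbb P_x(J\ne i)\le C\lambda^\beta$ and $\mathrm{dist}(x,X^*)\le C\lambda^\beta$. Proposition 14 then gives $x^\circ\in X^*$ within $\tilde O(\lambda^\beta)$ of $x$ such that

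$$\lambda^{(1-3\beta)\rho(x^\circ)}\lesssim\mathbb P_x(J\ne i)\le C\lambda^\beta.\tag{4}$$

Hence $(1-3\beta)\rho(x^\circ)\ge\beta-o(1)$, which is (b).

For the lower bound in (a), take $\beta=\gamma^*$ and note that $(1-3\gamma^*)\rho^*=\gamma^*$. Either $\ell(x)>\lambda^{\gamma^*}$, or (4) gives $\mathbb P_x(J\ne i)\gtrsim\lambda^{\gamma^*}$. In the latter case Lemma 12 gives $\ell(x)\gtrsim\lambda^{\gamma^*}$, because $\gamma^*<1/3$.

If the supremum $\rho^*$ is attained, the upper bound is Proposition 13. Otherwise take a maximizing sequence in $X^*$ that has a common attack set $B$ and converges to some $\bar x$. Let $\hat x$ be its first term, and put

$$x^\circ=(1-1/L)\bar x+\hat x/L.$$

The gaps $g_k=D_{ik}$ are linear on $X^*$. So $B(x^\circ)=B$, and the gaps outside $B$ are at least $c/L$. Lipschitz continuity of $q_j(\cdot,B)$ gives $\rho(x^\circ)\ge\rho^*-C/L$, and thus $\lambda^{\gamma(x^\circ)}\le C\lambda^{\gamma^*}$. Proposition 13 again applies. The distance bound follows from Lemma 12.

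For (c), apply Proposition 14 to $x\in X^*$, with $\beta$ so close to $1/3$ that $(1-3\beta)\rho^*<\min\{\epsilon,1/3\}$. Then use Lemma 12. ∎

Part (b) shows that costly surveillance selects among SSE strategies. If all of them have the same attack set, then $\rho$ is continuous on $X^*$, and every limit point of optimal strategies as $\lambda\to0$ maximizes $\rho$.

**Algorithm 1: Equal Margins**

1. Compute an SSE strategy $x^\circ$ and its target $i$ by linear programming [8].
2. For each $j\in B(x^\circ)\setminus i$, solve the convex quadratic program for $q_j(x^\circ,B(x^\circ))$.
3. Set $\delta=\lambda^{\gamma(x^\circ)}$ and return the strategy (2).

The programs have size polynomial in $n$ and $N$, and they involve neither $\lambda$ nor the prior. The output has loss $\tilde O(\lambda^{\gamma(x^\circ)})$, which is always $\tilde O(\lambda^{1/4})$. It has the optimal rate whenever $x^\circ$ maximizes $\rho$, and in particular whenever the SSE strategy is unique.

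## 7. EVALUATION OF THE EXPONENT

### 7.1 Effect of the Size of the Attack Set

Consider a regular tied game and $x\in X^*$. If $|B(x)|=2$, then $q_j=1$ and $\gamma(x)=1/4$. This covers every such game with two targets. If $|B(x)|\ge3$, then (R2) gives $q_j<1$, so $\gamma(x)>1/4$.

For $|B(x)|=3$, each $\Gamma_j$ has a single off-diagonal correlation $r_j$, and $q_j=(1+r_j)/2$. Therefore

$$\gamma(x)=\frac2{7+\max_{j\in B(x)\setminus i}r_j}.$$

Already with three tied targets, the exponent varies continuously with a correlation coefficient.

### 7.2 Effect of Correlation

With perfect observation, payoffs depend only on the marginal coverage $c_j(x)=\sum_Ax_AA_j$, and scalable algorithms rely on this fact [11]. Xu et al. [20] showed that correlations matter when part of the current deployment leaks to the attacker, and proposed implementing the marginals with maximum entropy. In OPTS there is no such leak, yet correlations determine the exponent.

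**THEOREM 16.** *Fix $d\ge2$ and $\epsilon>0$. Let there be $n=2^d$ targets and $n/2$ resources, so that $\mathcal A$ consists of all sets of $n/2$ targets. There is a nonempty open set of payoffs in which every regular game is tied and has the following properties.*

*(a) All SSE strategies have the same marginal coverage.*

*(b) $\gamma^*\ge\frac d{1+3d}-\epsilon$.*

*(c) The SSE strategy $x^E$ of maximum entropy has $\gamma(x^E)\le\frac{2n-2}{7n-6}+\epsilon$. Any strategies $x_\lambda\to x^E$ have $\ell(x_\lambda)\ge\lambda^{\gamma(x^E)+o(1)}$.*

PROOF. In the base game, let $R_j^a=1$ and $P_j^a=-1$ for all $j$. Let $(P_1^d,R_1^d)=(1,2)$, and $(P_j^d,R_j^d)=(0,1)$ for $j\ne1$. We take a small neighborhood of these payoffs.

In each nearby game, a unique coverage vector $\tilde c$ with sum $n/2$ equalizes the attacker's utilities, and it is close to $(\frac12,\dots,\frac12)$. Any other feasible coverage vector has $c_k<\tilde c_k$ for some $k$. Every best response $j$ to it therefore earns more than the equalized utility, which forces $c_j<\tilde c_j$. It follows that $i=1$, that $X^*=\{x:c(x)=\tilde c\}$, and that $B(x)=T$ throughout $X^*$. So the game is tied and (a) holds.

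The vector $(\frac12,\dots,\frac12)$ lies in the relative interior of the coverage polytope. Hence any strategy with these marginals is a limit of SSE strategies as the payoffs approach the base game. Applying this to the uniform distribution on $\mathcal A$, which uniquely maximizes entropy, shows that $x^E$ tends to the uniform distribution. Moreover, $q_j(x,T)$ is jointly continuous in $x$ and the payoffs wherever all $\sigma_{jk}(x)>0$. It therefore suffices to evaluate $q_j$ in the base game at two strategies.

*Uniform schedule.* By symmetry all $\sigma_{jk}$ are equal and positive. Since $D_{jk}-D_{jl}=D_{lk}$, every off-diagonal entry of $\Gamma_j$ is $1/2$. Thus $q_j=n/(2n-2)$, which gives the exponent $(2n-2)/(7n-6)$.

*Hypercube schedule.* Label the targets by $\{0,1\}^d$. Choose a coordinate and a bit uniformly at random, and cover the targets that have this bit in this coordinate. All marginals are $1/2$ and all $\sigma_{jk}$ are positive. If $k$ is a neighbor of $j$ in the cube, then $D_{jk}(A)\ne0$ only when the coordinate in which they differ is chosen. The $d$ neighbors of $j$ therefore index an identity submatrix of $\Gamma_j$. Equal weights on them give $q_j\le1/d$, which proves (b).

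Finally, suppose that $x_\lambda\to x^E$ and that $\ell(x_\lambda)\le\lambda^\beta$ along a sequence $\lambda\to0$, for some $\beta\in(\gamma(x^E),1/3)$. Theorem 15(b) would contradict the continuity of $\gamma$ on $X^*$. ∎

We have $\frac{2n-2}{7n-6}<\frac27\le\frac d{1+3d}$, so the separation already appears with four targets and two resources. As $d$ grows, the bound in (b) approaches $1/3$. Together with Section 7.1, this shows that neither end of the interval $[1/4,1/3)$ can be moved.

### 7.3 Zero-Sum Games

The convergence experiment in [1] uses a zero-sum game. Zero-sum games whose SSE leaves targets tied violate (R3), and they behave differently, because the attacker's errors now help the defender.

**PROPOSITION 17.** *In a zero-sum game satisfying (R1), we have $0\le-\ell^*\lesssim\lambda^{1/3}$. Every maximin strategy is optimal up to $\tilde O(\lambda^{1/3})$, and every optimal strategy lies within $\tilde O(\lambda^{1/3})$ of a maximin strategy. For some such game, prior and optimal attacker policy, $-\ell^*=\tilde\Theta(\lambda^{1/3})$.*

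PROOF. The defender's expected utility equals $\min_jv_j(x)+\mathbb E_xg_J(x)$. The general claims follow from Theorem 10 and Hoffman's bound.

For the example, take two targets, one resource and a uniform prior, with $R_1^a=-P_1^a=3$ and $R_2^a=-P_2^a=1$. Then $V^*=0$, attained at $c_1=1/2$. Let the attacker stop whenever he is indifferent about continuing, as in [1]. His stopping rule depends only on $D_{12}(A)=\pm4$, so it is symmetric in the two targets.

When the two observation counts are equal at time $t$, one more observation gains him $2/(t+3)$. He therefore does not stop at equal counts before time $1/\lambda$. By Theorem 10 and symmetry, each target is attacked with probability $1/2+o(1)$ when $c_1=1/2$.

Now take $c_1=1/2+\delta$ with $\delta=\lambda^{1/3}L^{-C_1}$. By Wald's identity and Theorem 10, the relative entropy between the laws of the stopped histories under the two strategies is $\tilde O(\delta^2\lambda^{-2/3})$. This is $o(1)$ for a large constant $C_1$. By Pinsker's inequality, each target is still attacked with probability $1/2+o(1)$. The defender therefore earns $\frac12(6\delta)-\frac12(2\delta)+o(\delta)\ge\delta$. ∎

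## 8. CONCLUSIONS

We have determined the exact power of $\lambda$ that costly, optimally timed surveillance takes from the defender in regular tied games. The Stackelberg value is recovered in the limit, at a rate between $\lambda^{1/4}$ and $\lambda^{1/3}$ that depends on correlations among the tied targets. The defender attains this rate by choosing suitable correlations and giving her preferred target the same margin over each of its rivals.

The results are asymptotic. Their constants depend on the game and the prior, including the number of pure strategies, and we have not determined the logarithmic factors. We also do not give an efficient method for maximizing $\rho$ when there are many SSE strategies. That problem remains open, as does the variant proposed in [1] in which the attacker chooses which targets to watch.
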